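# Variance Reduction Is Optimal for the Squared Hinge Loss among Small-Memory Algorithms that Scan and Sample

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Variance reduced gradient, conjugate gradient and quasi-Newton methods read their data through full scans and fresh random minibatches. We bound from below the number of examples read by any algorithm that has this access and keeps $S$ bits between steps. The algorithm sees each example completely, and its computation is unrestricted.

For the squared hinge loss with $n$ examples in $\mathbb R^d$, regularization $\lambda\le10^{-3}$ and accuracy $\epsilon\le\lambda^2$, we show that $\Omega(nK)$ reads are necessary, where $K\asymp\ln(1/\epsilon)/\ln(1+\sqrt{n\lambda})$. The bound holds when $K$ exceeds an absolute constant, $d\gtrsim K^3\ln n$ and $S\lesssim\sqrt n/K^7$. SVRG and its accelerated variant attain it up to a constant factor with $O(d)$ stored numbers. In this range, therefore, line searches, conjugate directions and stored Hessians cannot improve the worst-case order. Under the same size conditions we obtain a nearly tight bound for the logistic loss and a bound of order $1/\lambda$ for the hinge loss. The main tool is a pointer chasing theorem for algorithms that can both scan and sample their input.

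2020 *Mathematics Subject Classification.* 90C25, 90C60, 68Q17, 68W27.

Key words and phrases. *variance reduction, stochastic conjugate gradient, limited memory, lower bound, support vector machine, pointer chasing.*

## 1. INTRODUCTION

Consider training a linear classifier by solving

$$\min_{w\in\mathbb R^d}\ \phi(w)=\frac1n\sum_{i=1}^n\ell(z_i^Tw)+\frac\lambda2\|w\|^2,\tag{1.1}$$

where $z_i$ is the $i$-th feature vector multiplied by its label and $\|z_i\|\le1$. The loss $\ell(t)$ is the squared hinge $(1-t)_+^2$, the logistic loss $\ln(1+e^{-t})$ or the hinge $(1-t)_+$. An *$\epsilon$-solution* is a point $w$ with $\phi(w)\le\min\phi+\epsilon$.

For smooth losses, the methods of Le Roux *et al.* [18] and of Shalev-Shwartz and Zhang [26] converge linearly, but keep a table with an entry for each example. Johnson and Zhang [15] removed the table with SVRG, which alternates full gradients and random samples. Its accelerated variants [2, 16] read $O((n+\sqrt{n/\lambda})\ln(1/\epsilon))$ examples. Hannah *et al.* [13] showed that a further logarithmic factor can be saved when $n\lambda$ is large.

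Many later methods keep this access to the data and compute more with it. Moritz *et al.* [21] store curvature pairs. Jin *et al.* [14] use conjugate directions and a line search on each minibatch. Yimer, Kumam and Chaipunya [29] add a spectral parameter. On data sets with $n\gg d$, they report that their method, which stores a few vectors, outperforms SVRG and stochastic L-BFGS. Their comparison raises a general question: how many reads can better directions, better step sizes or more stored curvature save on (1.1)?

Oracle lower bounds do not answer it. The gradient of the $i$-th term at $0$ reveals $z_i$, so $n$ oracle calls determine the whole problem. The known bounds either restrict the form of the iterates [4, 13, 17], or use terms that are not losses of linear predictors [1, 28]. Woodworth and Srebro [28], whose bound cov\-ers all randomized oracle algorithms, point out that it is unclear what full access to the terms could add.

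A lower bound with full access and unrestricted computation must therefore use the limit on memory. Such bounds are known for regression [8, 24, 27] and for black-box convex optimization [19, 20]. They concern subquadratic memory, so they do not apply to a method that keeps a Hessian. Streaming lower bounds are known for one-pass support vector machines [3] and for linear programming with at most logarithmically many passes [5]. They do not allow random sampling, on which variance reduction depends.

We prove a lower bound that allows both scans and sampling. It holds for memory up to $\sqrt n$ divided by a power of the number of passes, and in dimension about the cube of that number (Theorem 3.1). Within this range it has the following features.

- It applies to problem (1.1) itself and to arbitrary computations on the examples.
- For the squared hinge loss it is tight up to a constant factor, including the dependence on $\epsilon$.
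- For suitable $n=\mathrm{poly}(d)$, the memory may be any fixed power of $d$.

To our knowledge, this is the first proof that variance reduction is optimal for a linear classifier without a restriction on the form of the iterates.

The proof builds on the pointer chasing argument of Nisan and Wigderson [23], which is widely used for streams [12]. That argument splits the input among players who rarely communicate, and random minibatches destroy such a split. We restore it on a small random bundle of paths. The bundle is too large for the scans to learn, and too small for the minibatches to notice.

The fact that a small memory forgets which items it has sampled was exploited for other problems by Raz and Zhan [25] and Dinur [9]. Lemma 4.1(a) is essentially Drucker's stability lemma [10]. Our data sets combine Nesterov's chain [22], insensitive links as in [28], and nearly orthogonal codes as in [11].

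Section 2 defines the algorithms and Section 3 states the results. Section 4 proves the pointer chasing theorem. Section 5 constructs the hard data sets and gives the matching upper bound.

## 2. STOCHASTIC ALGORITHMS WITH LIMITED MEMORY

The input is a list of $n$ records, whose order is part of the input. An *$S$-bit algorithm* has the following form.

**Algorithm 1: General scan-and-sample method**

> **Initialize:** a memory of $S$ bits, independent of the data.
>
> **Repeat**, as directed by the memory, one of the following:
>
> - **Scan:** read the next record in cyclic order.
> - **Sample:** choose $b\le\sqrt n$ and read a fresh uniform minibatch of $b$ records, with or without replacement.
>
> After each step, replace the memory by any function of the old memory and the records just read, including their indices.
>
> **Output** any function of the final memory.

The algorithm knows all problem parameters and may use a random seed of unlimited length. Minibatches are independent of the seed, so an old minibatch is available only to the extent that it was stored. The *cost* is the worst-case number of records read.

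Memory is limited only between steps. Thus an exact line search on a minibatch is free, and so is the exact solution of any subproblem defined by that minibatch. In finite precision, the model contains SVRG, its accelerated variants, stochastic L-BFGS, and the methods of [14, 29] with their minibatch size $\sqrt n$. It also contains Newton and interior-point methods that accumulate Hessians during scans.

## 3. MAIN RESULT

TABLE 1. Accuracy and number of passes

| Loss | Accuracy | $K$ |
|---|---|---|
| squared hinge | $\epsilon\le\lambda^2$ | $\dfrac{\ln(\lambda/\epsilon)}{4\ln(1+4\sqrt{n\lambda})}$ |
| logistic | $\epsilon\le\dfrac1{1000n}$ | $\dfrac1{32\sqrt{n\lambda\ln n}}$ |
| hinge | $\epsilon\le\lambda/8$ | $\dfrac1{32n\lambda}$ |

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\lambda\le10^{-3}$, let $\epsilon>0$ and $K$ be as in Table 1, and suppose that*

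$$K\ge200,\qquad d\ge CK^3\ln n,\qquad \log_2n\le S\le c\sqrt n/K^7.\tag{3.2}$$

*If an $S$-bit algorithm returns an $\epsilon$-solution of (1.1) with probability at least $1/2$ on every data set, then its cost is at least $nK/4000$.*

**Corollary 3.2.** *For the squared hinge loss, assume the hypotheses of Theorem 3.1 and $S\ge Cd\ln(n/\epsilon)$. Then the least cost of such an algorithm is*

$$\Theta\Big(\sqrt{\frac n\lambda}\,\ln\frac1\epsilon\Big)\ \text{ if }n\lambda\le1,\qquad \Theta\Big(\frac{n\ln(1/\epsilon)}{\ln(2n\lambda)}\Big)\ \text{ if }n\lambda\ge1.$$

For example, the corollary applies for all large $n$ when

$$n^{-1-1/25}\le\lambda\le n^{-1},\qquad \epsilon=n^{-3},\qquad d=\lceil n^{1/15}\rceil,\qquad d^2\le S\le d^5 .$$

The lower bounds come from the following problem. Put $N=\lfloor n/(2k)\rfloor$, and let $f_1,\dots,f_k$ be independent uniform permutations of $\{1,\dots,N\}$. Define the *pointers*

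$$u_0=1,\qquad u_j=f_j(u_{j-1}).$$

*Layer $j$* consists of the $N$ records $(j,u,f_j(u))$, called *edges*, sorted by $u$. The input lists layers $k,k-1,\dots,1$ in this order, followed by $n-kN$ constant records.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. If $k\ge100$ and $\log_2n\le S\le c\sqrt n/k^7$, then every $S$-bit algorithm of cost at most $nk/2000$ outputs $u_k$ with probability less than $1/2$.*

## 4. COMPLEXITY ANALYSIS

Let us write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy and $I$ for mutual information, with natural logarithms. Pinsker's inequality reads $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The letter $C$ denotes absolute constants.

**Lemma 4.1.** *Let $Y_1,\dots,Y_L$ be independent discrete variables, each equal to $0$ with the same probability $p\ge e^{-4}$. Let $M$ be a randomized function of $Y$ with at most $4^S$ values. Let $\mu_J$ be the law of its output when the coordinates in $J$ are replaced by $0$.*

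*(a) We have*
$$\frac1L\sum_i\mathrm{TV}(\mu_{\{i\}},\mu_\emptyset)\le C\sqrt{S/L}.$$

*(b) If $J$ contains each index independently with probability $\theta$, then*
$$\mathbb E_J\,\mathrm{TV}(\mu_J,\mu_\emptyset)\le C\big(\sqrt{\theta S}+\theta\sqrt L\big).$$

*Proof.* (a) The law of $M$ given $Y_i=0$ is $\mu_{\{i\}}$, so $p\,\mathrm{KL}(\mu_{\{i\}}\|\mu_\emptyset)\le I(Y_i;M)$. By independence, $\sum_iI(Y_i;M)\le I(Y;M)\le2S$. Apply the Pinsker and Cauchy–Schwarz inequalities.

(b) Let $Y'$ be $Y$ with the coordinates in $J$ replaced by $0$, and let $M'$ be the resulting output. The $Y_i'$ are independent, and the $\chi^2$-divergence of $Y_i'$ from $Y_i$ is $\theta^2(1/p-1)$. Hence the law of $M'$ is within $C\theta\sqrt L$ of $\mu_\emptyset$ in total variation.

Given $Y'$, each zero coordinate belongs to $J$ independently with probability
$$\theta'=\frac{\theta}{\theta+(1-\theta)p}\le\frac\theta p .$$
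We may therefore write $J=\{i\in W:Y_i'=0\}$, where $W$ is independent of $(Y',M')$ and contains each index independently with probability $\theta'$. The chain rule and the independence of the $Y_i'$ give

$$I(J;M')\le I(Y'_W;M'\mid W)\le\mathbb E_W\sum_{i\in W}I(Y_i';M'\mid Y_1',\dots,Y_{i-1}')=\theta' I(Y';M')\le2\theta'S .$$

By Pinsker's inequality, $\mu_J$ is on average within $C\sqrt{\theta S}$ of the law of $M'$. ∎

**Lemma 4.2.** *Let $g$ be a random bijection between two sets of size $m$, whose law has relative entropy $D$ with respect to the uniform law. Let $p_x$ be the law of $g(x)$. Then*
$$\frac1m\sum_x\mathrm{TV}(p_x,\mathrm{Unif})\le\sqrt{D/m}.$$

*Proof.* Carlen, Lieb and Loss [7] proved that an $m\times m$ matrix with rows $r_x$ has permanent at most $m!\,m^{-m/2}\prod_x\|r_x\|$ in absolute value. For $r_x=\sqrt{mp_x}$, this says that $\prod_xr_x(g(x))$ has mean at most $1$ under the uniform law. The variational formula for relative entropy then gives
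$$D\ge\mathbb E\sum_x\ln r_x(g(x))=\tfrac12\sum_x\mathrm{KL}(p_x\|\mathrm{Unif}).$$
Apply the Pinsker and Cauchy–Schwarz inequalities. ∎

From now on, fix an algorithm as in Theorem 3.3, fix its seed, and let $T$ be its cost. We have $N\ge n/(4k)\ge\sqrt n$. Put $R=\lfloor k^2/100\rfloor$, so that $R\ge k$.

**Rounds.** The *state* consists of the memory and the scan position, and has at most $4^S$ values. The *open layer* $o$ is the layer of the next edge that the scan will reach.

At the start of a round, draw a *pool* of independent uniform records whose length is Poisson with mean $8N$. Run the algorithm and serve its minibatches from the pool, discarding repetitions when it samples without replacement. End the round when the algorithm has read at least $N$ records in the round, has scanned the last edge of the open layer, has stopped, or has exhausted the pool.

The minibatches of one round contain fewer than $2N$ records, and each draw is discarded with conditional probability at most $1/2$. Except with probability $2e^{-N/4}$, the pool has at least $6N$ entries and these suffice. As long as no pool is exhausted, at most $2T/N+1\le R$ rounds are needed. Thus $R$ rounds reproduce the algorithm except with probability $2Re^{-N/4}$.

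Each record occurs in the pool an independent Poisson number of times, with mean $8N/n\le4/k$, and the order of the pool is uniformly random. Consequently

$$\text{new state}=\Psi(\text{old state},\ f_o,\ \text{multiset of edges in the pool})\tag{4.3}$$

for a randomized function $\Psi$ that does not depend on $f$. We call these $R$ rounds the *real process*.

**The frontier.** The edges form $N$ disjoint paths. We call $u_0,\dots,u_k$ the *true path*. For the analysis we keep a *frontier* $j$, initially $0$, and regard $u_0,\dots,u_j$ as published.

In each round, let $h_i$ be the multiplicity in the pool of the true edge of layer $i$. Before applying (4.3), do the following.

> While $j<k$ and either $j+1=o$ or $h_{j+1}>0$, increase $j$ by one and publish $u_j$. Then publish the $h_i$ with $i\le j+1$.

If $j<k$ afterwards, then

$$o\ne j+1,\qquad h_{j+1}=0,\tag{4.4}$$

and $h_{j+2},\dots,h_k$ are still independent Poisson variables.

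**The ideal process.** Mark each path other than the true one independently with probability

$$\theta=\bar m/N,\qquad \bar m=Ak^4S,$$

where $A$ is a large absolute constant. Let $V_i$ be the set of vertices at level $i$ on the true and marked paths. These sets have a common size $m=1+\mathrm{Bin}(N-1,\theta)$, and $\mathbb E[1/m]\le1/\bar m$.

Let $\mathcal P$ consist of the sets $V_i$ and all edges of the remaining paths. Given $\mathcal P$, the restrictions $g_i:V_{i-1}\to V_i$ of the $f_i$ are independent uniform bijections.

The *ideal process* has the same frontier rule. However, before applying (4.3), it deletes from the pool all edges of marked paths and all true edges in layers above $j$. Its *transcript* consists of $\mathcal P$, followed in order by the published quantities and the states. After round $R$ we publish the remaining pointers one at a time.

**Lemma 4.3.** *The ideal frontier reaches $k$ during the $R$ rounds with probability at most $1/10$.*

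*Proof.* The open layer moves down cyclically, by at most one step per round, while the frontier moves up. So the condition $j+1=o$ causes at most one advance per sweep, and at most $R/k+1$ in total.

Every other advance follows a test of a fresh variable $h_{j+1}$, which is positive with probability at most $4/k$. There are at most $R+k$ tests. The expected number of advances is therefore at most $5R/k+5\le k/10$. Apply Markov's inequality. ∎

**Lemma 4.4.** *The ideal process has the following properties.*

*(a) Given any initial segment of the transcript, $g_1,\dots,g_k$ are independent.*

*(b) The conditional law $p_i$ of $u_i$ stays the same from the publication of $u_{i-1}$ until just before the publication of $u_i$.*

*(c) Call $u_i$* good *if $p_i(u_i)\le2/m$. All pointers are good with probability at least $1-A^{-1/2}$.*

*Proof.* Given the preceding transcript, the publication of $u_i$ depends only on $g_i$, and the published multiplicities are independent of all the $g_i$. After the deletions, every edge in the pool is either part of $\mathcal P$ or already published. So the law of a new state depends on the bijections only through $g_o$.

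The likelihood of a transcript is thus a product of one factor for each $g_i$, which proves (a). By (4.4), the factor of $g_i$ does not change while the frontier equals $i-1$. This proves (b).

The pointer $u_1$ is uniform and hence good. For $i\ge2$, let $\mathcal F$ be the transcript just before $u_{i-1}$ is published. Let $\Delta(x)$ be the total variation distance between the law of $g_i(x)$ given $\mathcal F$ and the uniform law. By (a), publishing $u_{i-1}$ does not change the law of $g_i$.

Any law $p$ on $m$ points gives mass at most $2\,\mathrm{TV}(p,\mathrm{Unif})$ to the set $\{p>2/m\}$. Together with (b), this yields

$$\mathbb P(u_{i-1}\text{ good},\ u_i\text{ not good}\mid\mathcal F)\le\frac4m\sum_{x\in V_{i-1}}\Delta(x).\tag{4.5}$$

The multiplicities $h$ of all rounds are independent of $(\mathcal P,g)$. Given these multiplicities and $\mathcal P$, the entire transcript has at most $4^{RS}N^k$ values. Hence, for every value of $\mathcal P$, the mutual information between $g_i$ and $\mathcal F$ is at most $3RS$.

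By Lemma 4.2 and Jensen's inequality, the expectation of (4.5) is at most $4\sqrt{3RS/\bar m}$. Summing over $i$ gives $4k\sqrt{3RS/\bar m}\le A^{-1/2}$. ∎

The next lemma shows that the algorithm does not notice the deletions.

**Lemma 4.5.** *The real and ideal processes can be coupled, with the same permutations and marks, as follows. The probability that their states differ in some round, although all pointers are good and the ideal frontier stays below $k$ during the $R$ rounds, is at most*

$$CR\big(\sqrt{S/\bar m}+\bar m/\sqrt N\big).\tag{4.6}$$

*Proof.* While the processes agree, let them publish the same quantities, and couple their next states maximally given $f$, the marks and the common history. After a disagreement, let them continue separately. Each process keeps its own law.

Consider a round after the frontier has advanced to $j<k$. The *tail* of a vertex $v$ at level $j+1$ is the part of its path in layers $j+2,\dots,k$. The *true tail* is the tail of $u_{j+1}$. Given $f$, the marks and the history, define five laws for the next state by making the following deletions from the pool.

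| Law | Deleted edges |
|---|---|
| $P_0$ | none |
| $P_1$ | marked edges of layer $j+1$ |
| $P_2$ | marked edges of layer $j+1$, and the true tail |
| $P_3$ | the true tail |
| $P_4$ | all marked edges, and the true tail |

By (4.4), $P_0$ is the real transition and $P_4$ is the ideal one. The conditional probability of a first disagreement is at most $\sum_{s=0}^3\mathrm{TV}(P_s,P_{s+1})$.

Each term is a nonnegative function of $f$, the marks and the common history. We may therefore bound its contribution by its expectation under either process, and we may choose the process separately for each term.

In the real process, the marks are independent of $f$ and the history. Condition on the latter two, and apply Lemma 4.1(b) with $L=N-1$ and with $J$ the set of marked paths.

- For the pairs $(P_0,P_1)$ and $(P_3,P_2)$, let $Y_i$ be the multiplicity of the edge of path $i$ in layer $j+1$.
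- For the pair $(P_3,P_4)$, let $Y_i$ be the vector of multiplicities along path $i$.

In each case $\mathbb P(Y_i=0)\ge e^{-4}$, and the other multiplicities are part of the randomization of $\Psi$. Since $S\le\bar m$, these three terms contribute at most
$$C(\sqrt{\theta S}+\theta\sqrt N)\le C\bar m/\sqrt N .$$

For the pair $(P_1,P_2)$ we use the ideal process. Condition on its transcript and on all $g_i$ with $i\ne j+1$. By (4.4), the open layer is not $j+1$, and the pool defining $P_1$ contains no edge of $g_{j+1}$. Thus the experiment defining $P_1$ is determined by the conditioning. So are the $m$ disjoint tails of the vertices of $V_{j+1}$, whose multiplicities are independent and identically distributed.

Let $e(v)$ be the total variation distance by which $P_1$ changes when the tail of $v$ is deleted. Then $\mathrm{TV}(P_1,P_2)=e(u_{j+1})$, and Lemma 4.1(a) gives
$$\frac1m\sum_{v\in V_{j+1}}e(v)\le C\sqrt{S/m}.$$
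By Lemma 4.4(a) and (b), $u_{j+1}$ still has law $p_{j+1}$ under this conditioning. Hence

$$\mathbb E\big[\mathbf 1_{\{u_{j+1}\text{ good}\}}\,e(u_{j+1})\big]\le\mathbb E\Big[\frac2m\sum_{v\in V_{j+1}}e(v)\Big]\le C\sqrt{S/\bar m}.$$

Summing over the rounds proves (4.6). ∎

*Proof of Theorem 3.3.* Suppose that the ideal frontier is below $k$ after round $R$. Then the ideal output is determined before $u_k$ is published. By Lemma 4.4(b), the probability that it equals $u_k$ and that $u_k$ is good is at most $\mathbb E[2/m]\le2/\bar m$.

Combining this with Lemmas 4.3–4.5, the success probability of the algorithm is at most

$$2Re^{-N/4}+\frac1{10}+A^{-1/2}+\frac2{\bar m}+C\Big(A^{-1/2}+\frac{Ak^6S}{\sqrt N}\Big).$$

Here $k^6S/\sqrt N\le2k^{13/2}S/\sqrt n\le2c$. Choose $A$ large and then $c$ small. This ensures $\theta\le1$ and makes the bound at most $1/4$. The bound holds for every seed, which proves the theorem. ∎

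## 5. WORST-CASE EXAMPLES

We now encode each edge as a training example, so that the minimizer displays the true path.

It is convenient to use vectors of norm at most $4$ and the objective

$$\Phi(w)=\sum_{i=1}^n\ell(z_i^Tw)+\frac\nu2\|w\|^2,\qquad\nu=16n\lambda .$$

For the data $z_i/4$ we have $\phi(4w)=\Phi(w)/n$. Let $w_*$ minimize $\Phi$. If $4w$ is an $\epsilon$-solution, strong convexity gives

$$\|w-w_*\|\le\sqrt{\epsilon/(8\lambda)}.\tag{5.7}$$

Put $k=\lfloor K\rfloor-1$, so that $K/2\le k\le K-1$. The construction has parameters $q\in(0,1)$, $a>0$ and $B\ge1$. For $0\le j\le k$, define

$$a_j=aq^j,\qquad\alpha_j=\nu\sum_{i=j}^ka_i,$$

and choose margins $t_j$ with $-\alpha_j\in\partial\ell(t_j)$.

Let $\gamma=(1-q)/4$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_N$ in dimension $\lceil6\gamma^{-2}\ln n\rceil$ with $|v_u^Tv_{u'}|\le\gamma$ for $u\ne u'$. Take $k+1$ orthogonal copies of this space, and write $v_u^j$ for $v_u$ in copy $j$. Let $e_0$ be one more orthogonal unit vector.

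The edge $(j,u,f_j(u))$ becomes the example

$$z_{j,u}=v^j_{f_j(u)}-v^{j-1}_u+c_je_0,\qquad c_j=\frac{t_j+a_{j-1}-a_j}B .$$

One constant record becomes the *source* $v_1^0+c_0e_0$, where $c_0=(t_0-a_0)/B$. The other constant records, of which there are $n'\ge n/3$, become $\tau e_0$. The intended solution is

$$w^\circ=Be_0+\sum_{j=0}^ka_jv^j_{u_j}.$$

At $w^\circ$, the source has margin $t_0$ and the true edge of layer $j$ has margin $t_j$. Every other edge of layer $j$ has margin at least

$$t_j+a_{j-1}-a_j-2\gamma a_{j-1}=t_j+\tfrac12(1-q)a_{j-1}.\tag{5.8}$$

**Lemma 5.1.** *Suppose that*

$$|c_j|\le2\ \text{ for all }j,\qquad \nu B+2\sum_{j=0}^k\alpha_j\le\frac n{18B},\tag{5.9}$$

*and that $|\ell'|\le\zeta$ at the margins of all edges off the true path. Then $\tau$ can be chosen, independently of $f$, so that all examples have norm at most $4$ and $\|w_*-w^\circ\|\le4n\zeta/\nu$.*

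*Proof.* Put $\alpha_{k+1}=0$. In copy $j$, the regularizer, the source and the true edges contribute
$$(\nu a_j-\alpha_j+\alpha_{j+1})v^j_{u_j}=0$$
to a subgradient of $\Phi$ at $w^\circ$. Along $e_0$ they contribute $\nu B-\sum_j\alpha_jc_j$, which has absolute value at most $n/(18B)$.

The examples $\tau e_0$ contribute $n'\tau\ell'(\tau B)$ along $e_0$. For each of the three losses, $\ell'$ is continuous and at most $-1/3$ on $[-1/2,1/2]$. By the intermediate value theorem, some $\tau$ with $|\tau|\le1/(2B)$ cancels the preceding term.

The remaining edges contribute a vector of norm at most $4n\zeta$. The claim follows from the $\nu$-strong convexity of $\Phi$. ∎

Distinct code vectors are more than $1$ apart. Hence $u_k$ can be recovered, by taking the nearest code vector in copy $k$, from any $w$ with

$$\|w-w^\circ\|\le a_k/2.\tag{5.10}$$

### 5.1. Parameter Selection

*Proof of Theorem 3.1.* We check in each case that an $\epsilon$-solution yields (5.10). We may take $c\le1$, so (3.2) gives $n\ge K^{14}\ge200^{14}$.

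*Squared hinge.* Take
$$q=(1+\sqrt\nu)^{-2},\qquad a=q,\qquad B=1,\qquad t_j=1-\alpha_j/2 .$$
Since $\sqrt{\nu q}=1-\sqrt q\le1-q$, we have
$$\alpha_j\le\frac{\nu q^{j+1}}{1-q}\le(1-q)q^j .$$
Thus $\sum_j\alpha_j\le1$ and $|c_j|\le2$. As $\nu\le0.016n$, condition (5.9) holds.

Since $a_{j-1}=q^j$, the margins (5.8) are at least $1$. So $\zeta=0$ and $w_*=w^\circ$. Finally, $a_k=q^{k+1}\ge q^K=\sqrt{\epsilon/\lambda}$, so (5.7) implies (5.10).

*Hinge.* Take $q=1-1/k$, $a=B=1$ and $t_j=1$. Then $0<\alpha_j\le\nu K=1/2$, so $-\alpha_j\in\partial\ell(1)$, and (5.9) holds. The margins (5.8) exceed $1$, so again $w_*=w^\circ$. We have $a_k\ge1/4$, while the right side of (5.7) is at most $1/8$.

*Logistic.* Put $\Lambda=2\ln n$, so that $\nu=1/(32K^2\Lambda)\ge1/(128k^2\Lambda)$. Take
$$q=1-\frac1k,\qquad a=B=8k\Lambda,\qquad t_j=\ln\frac{1-\alpha_j}{\alpha_j}.$$
Then $a_k\ge2k\Lambda$ and $1/(64k)\le\alpha_j\le1/4$. Hence $0\le t_j\le\Lambda$ and $|c_j|\le2$. Also $\nu B+2\sum_j\alpha_j\le k\le n/(18B)$, so (5.9) holds.

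The margins (5.8) are at least $\Lambda$, so we may take $\zeta=n^{-2}$. Lemma 5.1 gives
$$\|w_*-w^\circ\|\le512k^2\Lambda/n\le a_k/4 .$$
The right side of (5.7) equals $\sqrt{2n\epsilon/\nu}\le k\sqrt\Lambda\le a_k/4$. Together these give (5.10).

In all three cases $1/(1-q)\le K+1$. For the squared hinge this follows from $1/(1-q)\le1+\nu^{-1/2}$ and $\ln(\lambda/\epsilon)\ge4$. The construction therefore fits in dimension $O(K^3\ln n)$, and we pad it with zeros to dimension $d$.

Each example is a fixed function of one record of the pointer problem. An $S$-bit algorithm for (1.1) thus gives an $S$-bit algorithm for $u_k$ with the same cost and no smaller success probability. By Theorem 3.3, this cost exceeds $nk/2000\ge nK/4000$. ∎

### 5.2. Results and Discussion

*Proof of Corollary 3.2.* Since $\epsilon\le\lambda^2$, both expressions in the corollary are of order $nK$. It remains to attain them with $O(d\ln(n/\epsilon))$ bits. Each regularized term of (1.1) is $3$-smooth.

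Suppose that $n\lambda\ge1$. By [15, Theorem 1], an SVRG epoch with $E$ steps of length $\eta$ multiplies the expected gap by at most
$$\frac1{\lambda\eta(1-6\eta)E}+\frac{6\eta}{1-6\eta}.$$
For $E=192n$ and $\eta=(3\lambda E)^{-1/2}$, this is at most $1/(2\sqrt{n\lambda})$. So $O(K)$ epochs suffice, as in [13]. Each inner step is nonexpansive in the current iterate, so rounding errors accumulate at most linearly within an epoch.

Suppose that $n\lambda\le1$. The loopless Katyusha method [16] reads $O(1)$ examples per step in expectation. Its Lyapunov function $\mathcal L$ is a positive combination of one squared distance and two objective gaps. From every state, one step contracts $\mathcal L$ in expectation by a factor $1-\Omega(\sqrt{\lambda/n})$. This gives the stated cost. Moreover, $\sqrt{\mathcal L}$ is Lipschitz with a constant polynomial in $n/\lambda$. Rounding errors of norm $\delta$ therefore add at most $\mathrm{poly}(n/\lambda)\,\delta$ to $(\mathbb E\mathcal L)^{1/2}$.

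In both cases, inverse polynomial precision in $n/\epsilon$ suffices. By Markov's inequality, with probability close to one the iterates stay polynomially bounded and the number of reads stays within a constant factor of its mean. We stop the algorithm otherwise. It then stores $O(d)$ numbers of $O(\ln(n/\epsilon))$ bits each. ∎

The accelerated method also applies to the logistic loss. At accuracy $1/(1000n)$ and under (3.2), it is within a factor $O(\ln^{3/2}n)$ of the lower bound $\Omega(\sqrt{n/(\lambda\ln n)})$.

For the hinge loss, the lower bound is of order $1/(n\lambda)$ passes. Up to logarithms, this is the square of the number that suffices for the two smooth losses.

The theorem also bounds the number of passes in terms of the dimension. Fix an integer $r\ge1$, let $d$ be large and put $n=d^{2r+6}$. Choose $\lambda$ so that the hinge value of $K$ is $(d/(C\ln n))^{1/3}$. Then (3.2) holds with $S=d^r$. Thus, even with $d^r$ bits and random sampling, accuracy $1/\mathrm{poly}(d)$ requires $\Omega_r((d/\ln d)^{1/3})$ passes.

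Ridge regression, the fourth model tested in [29], behaves differently. A single scan accumulates its normal equations in $O(d^2)$ numbers, so no analogous theorem can hold for it at that level of memory.

## 6. CONCLUSION

Under the hypotheses of Corollary 3.2, we determined up to a constant factor how many examples must be read to train a squared hinge classifier from scans and fresh uniform minibatches. Variance reduction with $O(d)$ stored numbers attains this number. In that range, spectral parameters, conjugate directions, minibatch line searches and stored curvature can improve the worst case by at most a constant factor. The theorem does not limit their gains on particular data sets, and we have not optimized its constants.

Three restrictions remain. The proof stops at memory of order $\sqrt n$, so it does not cover methods that keep a table entry for every example. The storage order is part of the worst-case input, and reshuffled passes are not covered. Finally, the algorithm cannot choose arbitrary addresses to read. Removing this last restriction appears to require time–space lower bounds for branching programs far stronger than those known [6].

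## REFERENCES

[1] Agarwal, A.; Bottou, L. A lower bound for the optimization of finite sums. *ICML* (2015).

[2] Allen-Zhu, Z. Katyusha: the first direct acceleration of stochastic gradient methods. *J. Mach. Learn. Res.* **18** (2018).

[3] Andoni, A.; Burns, C.; Li, Y.; Mahabadi, S.; Woodruff, D. P. Streaming complexity of SVMs. *APPROX/RANDOM* (2020).

[4] Arjevani, Y.; Shamir, O. Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS* (2016).

[5] Assadi, S.; Karpov, N.; Zhang, Q. Distributed and streaming linear programming in low dimensions. *PODS* (2019).

[6] Beame, P.; Saks, M.; Sun, X.; Vee, E. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM* **50** (2003).

[7] Carlen, E.; Lieb, E. H.; Loss, M. An inequality of Hadamard type for permanents. *Methods Appl. Anal.* **13** (2006).

[8] Dagan, Y.; Kur, G.; Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT* (2019).

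[9] Dinur, I. Time-space lower bounds for bounded-error computation in the random-query model. *SODA* (2024).

[10] Drucker, A. New limits to classical and quantum instance compression. *SIAM J. Comput.* **44** (2015).

[11] Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS* (2016).

[12] Guruswami, V.; Onak, K. Superlinear lower bounds for multipass graph processing. *Algorithmica* **76** (2016).

[13] Hannah, R.; Liu, Y.; O'Connor, D.; Yin, W. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS* (2018).

[14] Jin, X. B.; Zhang, X. Y.; Huang, K.; Geng, G. G. Stochastic conjugate gradient algorithm with variance reduction. *IEEE Trans. Neural Netw. Learn. Syst.* **30** (2019), 1360–1369.

[15] Johnson, R.; Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS* (2013).

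[16] Kovalev, D.; Horváth, S.; Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT* (2020).

[17] Lan, G.; Zhou, Y. An optimal randomized incremental gradient method. *Math. Program.* **171** (2018).

[18] Le Roux, N.; Schmidt, M.; Bach, F. A stochastic gradient method with an exponential convergence rate for finite training sets. *NeurIPS* (2012).

[19] Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G. Efficient convex optimization requires superlinear memory. *COLT* (2022).

[20] Menart, M.; Nikolov, A.; Shamir, O. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827 (2026).

[21] Moritz, P.; Nishihara, R.; Jordan, M. I. A linearly-convergent stochastic L-BFGS algorithm. *AISTATS* (2016).

[22] Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

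[23] Nisan, N.; Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.* **22** (1993).

[24] OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math (2026).

[25] Raz, R.; Zhan, W. The random-query model and the memory-bounded coupon collector. *ITCS* (2020).

[26] Shalev-Shwartz, S.; Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *J. Mach. Learn. Res.* **14** (2013), 567–599.

[27] Sharan, V.; Sidford, A.; Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC* (2019).

[28] Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS* (2016).

[29] Yimer, S. E.; Kumam, P.; Chaipunya, P. Efficient reduction of variances in stochastic spectral conjugate gradient algorithm. *Carpathian J. Math.* **41** (2025), no. 3, 849–862.
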